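# Boosting with Random Tree Sizes Learns Every Merged Staircase of Independent Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous boosting machines, such as SnapBoost, draw the class of each new tree at random. Their convergence theory assumes that the best tree in the class is found, whereas implementations grow trees greedily. We show that, for greedy trees, the random choice changes what can be learned.

We consider the squared loss and bounded labels that depend on a fixed number of independent bits among $d$ binary features. The other features are independent of these bits and of the label. The machine rejects splits of small gain and draws its learning rate uniformly from an interval. It draws the number of splits from any fixed distribution that covers all sizes up to a full tree on the relevant bits. We prove that it learns the regression function to every fixed accuracy from $O(\log d)$ examples if and only if the function is a merged staircase. Unlike earlier guarantees for greedy trees, this needs no genericity condition.

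We then give a three-bit problem on which uniformly random depth succeeds with $O(\log d)$ examples, while boosting with a fixed depth or a fixed number of splits still fails with $n=\sqrt d/10$ examples. This lower bound covers unregularized trees of depth or size at most $\sqrt n/10$ fitted on all the data, every gain threshold, all data-independent learning rates up to $1/2$, and every stopping time.

## 1 Introduction

Boosted decision trees are a standard method for tabular data. XGBoost [5] and LightGBM [9] limit every tree in the ensemble to the same depth or number of leaves. Parnell et al. [13] proposed to draw the hypothesis class afresh at each iteration, and called the result a Heterogeneous Newton Boosting Machine (HNBM). Their implementation, SnapBoost, randomizes the tree depth, among other things, and achieved lower test loss than homogeneous frameworks in their experiments.

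The theorem in [13] does not account for this improvement. It bounds the training loss, and it assumes an exact fit within each subclass. For trees of different depths, its rate is best when the deepest subclass is always chosen.

Practical trees are grown one split at a time, and they miss an interaction when no single split in the current node reveals it. Boosting does not automatically repair this. If each iteration shrinks everything that the tree sees by a common factor, the next iteration grows the same tree. A random tree size shrinks different splits at different rates. We prove that this eventually exposes every interaction that can be reached by adding one variable at a time.

**Contributions.** All results concern the squared loss and the sparse binary model of Section 2.1.

- We determine what a heterogeneous machine learns when it uses greedy trees of random size, random learning rates and a gain threshold above the noise level. From $O(\log d)$ examples it recovers the projection of the regression function onto its *staircase closure*. In particular, it learns every merged staircase (Theorem 2). Any size distribution that covers all sizes up to a full tree on the relevant bits suffices.
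- We prove an exponential gap in sample size between random depth and fixed depth (Theorem 3). The homogeneous machine may use the same learning rates and threshold, any depth or size up to $\sqrt n/10$, and arbitrarily many iterations.
- We show that, in the infinite-sample limit, random depth misses some merged staircases that random size learns (Section 3.3).

### 1.1 Related Work

**Heterogeneous Boosting.** DeepBoost [7] and KTBoost [14] select among hypothesis classes using the data. Random selection is analyzed in [11, 13], assuming exact base learners. Drawing the number of leaves at random was used by Friedman and Popescu [8] to generate rule ensembles. Our contribution is the analysis of this device for greedy trees.

**Theory of Boosting.** Bühlmann [4] proves high-dimensional consistency for linear base learners. Recent work describes the function class behind the XGBoost objective [10] and proves convergence of Newton boosting under weak-learning conditions [17]. These results do not identify the interactions that greedy trees find.

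**Greedy Trees and Staircases.** Abbe, Boix-Adserà and Misiakiewicz [1] introduced the merged-staircase property for two-layer networks, where it is necessary and generically sufficient. The closest work to ours is by Tan, Klusowski and Balasubramanian [16]. They show that greedy trees and forests need this property, and that a stronger, generic version of it gives $O(\log d)$ sample complexity. Other guarantees assume submodularity or sufficient impurity decrease in every cell [6, 15]. Such conditions fail as soon as one branch contains a pure interaction. A dedicated forward search over variables can handle these functions. Our point is that boosting handles them with the usual split criterion.

**Perturbation.** Skewing [12] reweights the examples to reveal hidden interactions, and smoothed analysis [3] perturbs the feature distribution. Here the data are left unchanged. Our main lemma adapts a standard argument from stochastic persistence [2], which rules out stationary measures on a boundary by showing that the boundary repels.

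## 2 Heterogeneous Boosting with Greedy Trees

This section defines the machine, describes its infinite-sample dynamics and states the main guarantee.

### 2.1 Preliminaries

We observe $n$ independent copies of $(x,y)\in\{0,1\}^d\times[-1,1]$. Let $f^*(x)=\mathbb E[y\mid x]$. Norms and inner products are in $L^2$ of the law of $x$, unless stated otherwise.

**Assumption 1** (Sparse model). There is a set $S$ of $s$ features such that the bits $x_j$, $j\in S$, are independent and non-constant. The remaining features are jointly independent of $(x_S,y)$. They may depend on one another arbitrarily.

For $j\in S$, let $\chi_j$ be $x_j$ standardized to mean zero and variance one. For $A\subseteq S$, put $\chi_A=\prod_{j\in A}\chi_j$ and $\hat g(A)=\langle g,\chi_A\rangle$.

**Definition 1** (Staircase closure). A set $R\subseteq S$ is *closed* if no $A$ with $\hat f^*(A)\neq0$ has exactly one element outside $R$. Intersections of closed sets are closed, so there is a smallest closed set $S_0$. We write $f_0=\mathbb E[f^*\mid x_{S_0}]$, and call $f^*$ a *merged staircase* if $f_0=f^*$.

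Equivalently, the sets with nonzero coefficients can be ordered so that each introduces at most one new variable. For uniform bits this is the definition in [1].

### 2.2 The Boosting Machine

The *gain* of a split is the reduction that it gives in the sum of squared residuals, divided by $n$. The *greedy tree* starts from one leaf and repeatedly makes the split of largest gain among all leaves and features. It stops when no gain exceeds a threshold $\gamma\ge0$. Ties are broken in a fixed order. We consider two families of subclasses:

- **Size subclasses.** Subclass $k$ keeps the first $k$ splits, as in leaf-wise growth [9].
- **Depth subclasses.** Subclass $k$ keeps the first $k$ levels, as in [5, 13].

A tree that is already within the limit is kept whole. Each leaf predicts its mean residual, which is the Newton step for the squared loss. Subclass $k$ is drawn with probability $\phi_k$, according to a probability mass function (PMF) $\Phi$.

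> **Algorithm 1** Heterogeneous boosting with greedy trees
>
> 1. Set $f^0=0$, and fix $\Phi$, $\gamma$ and $\epsilon\in(0,1/2]$.
> 2. For $m=1,\dots,M$:
>    - Draw $u_m\sim\Phi$ and $\epsilon_m\sim\mathrm{Uniform}[0,\epsilon]$ independently.
>    - Fit the greedy tree $b_m$ of subclass $u_m$ to the residuals $y_i-f^{m-1}(x_i)$.
>    - Set $f^m=f^{m-1}+\epsilon_mb_m$.
> 3. Output $f^M$.

This is the HNBM of [13] with greedy fitting and a random learning rate. The latter prevents exact cancellations. Theorem 3 shows that it does not suffice on its own.

**Assumption 2** (Full support). The size subclasses are used, and $\phi_k>0$ for $1\le k\le2^s-1$.

For example, the uniform PMF on $\{1,\dots,K\}$ qualifies whenever $K\ge2^s-1$.

### 2.3 Reformulation as a Random Dynamical System

A *box* $B\subseteq\{0,1\}^S$ is obtained by fixing some bits. For a bit $j$ that is free in $B$, we represent the split of $B$ on $j$ by the unit vector
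$$\psi_{B,j}=\mathbf 1_B\,\chi_j/\sqrt{\mathbb P(B)} .$$
For a residual function $r$, the population gain of this split is the square of the *split coefficient* $\langle r,\psi_{B,j}\rangle$. The splits of a tree are orthonormal. Together with the constants, they span the functions that are constant on its leaves.

Replacing sample averages by expectations and setting $\gamma=0$ gives the *ideal process*
$$r_0=f^*,\qquad r_m=r_{m-1}-\epsilon_m\Pi_mr_{m-1}. \tag{1}$$
To define $\Pi_m$, let $\Psi_m$ be a greedy sequence of splits for $r_{m-1}$, continued until all available coefficients vanish. Then $\Pi_m$ is conditional expectation given the leaves of its truncation to subclass $u_m$. We allow any tie-breaking rule that chooses $\Psi_m$ before $(u_m,\epsilon_m)$ is drawn.

If $F$ is a function of $x_{S_0}$ and $B$ fixes only bits in $S_0$, closedness gives
$$\langle f^*-F,\psi_{B,j}\rangle=0\qquad\text{for }j\in S\setminus S_0. \tag{2}$$
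Thus the ideal process splits only on $S_0$.

### 2.4 Theoretical Guarantees

The obstacle for a greedy tree is a box in which an interaction remains but every split has zero gain.

**Definition 2** (Open residual). A function $r$ is *open* if the following holds for every box $B$ that fixes only bits in $S_0$ and leaves at least two of them free: some $j\in S_0$ has $\langle r,\psi_{B,j}\rangle\ne0$.

A sufficiently large greedy tree fits $\mathbb E[r\mid x_{S_0}]$ exactly when $r$ is open. A merged staircase need not be open. The main step is to show that heterogeneous boosting makes it so.

**Lemma 1.** *Under Assumptions 1 and 2, and for every tie-breaking rule, the ideal process is almost surely open from some iteration onward.*

The proof is given in Appendices A and B. It leads to the following guarantee.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\beta\in(0,1)$. There is a constant $C$, depending only on $\beta$, $\Phi$, $\epsilon$ and the law of $(x_S,y)$, with the following property. If $0<\delta\le1/2$, $0<\gamma\le\delta^C$ and $n\ge C\gamma^{-1}\log(2d)$, then with probability at least $1-\beta$, Algorithm 1 satisfies*
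$$\|f^M-f_0\|\le\delta\qquad\text{for all }M\ge C\log(1/\delta).$$
*On the same event, every $f^M$ is a function of $x_{S_0}$, so $\|f^M-f^*\|\ge\|f_0-f^*\|$.*

*Proof sketch.* The full argument is in Appendices A–C.

Two truncations that differ by one split on bit $j$ change the main effect of $j$ by different amounts. A later stump on $j$ transfers this main effect to every box in which $j$ is free. The difficulty is that this stump may never be selected, because the effect of $j$ could decay faster than its competitors.

Best-first growth prevents this. Suppose the part of the residual seen by the tree is concentrated on a set $Q$ of bits. In all but a vanishing fraction of iterations, the tree then splits completely on $Q$ before using another bit. A tree that reaches the small remainder therefore shrinks the dominant part at least as much, while smaller trees shrink only the dominant part. Hence the remainder returns to a comparable scale, and Lemma 1 follows.

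Once the residual is open, its nonzero split coefficients decay at most geometrically, and each large tree contracts the error. The threshold excludes the irrelevant features when $n\gtrsim\gamma^{-1}\log d$. ∎

Taking $\gamma=\delta^C$, every merged staircase is learned to accuracy $\delta$ from $C\delta^{-C}\log(2d)$ examples, with no need for early stopping. The constant $C$ comes from a compactness argument and is not explicit.

## 3 Comparison with Homogeneous Boosting

We now show that the random choice of subclass is responsible for this guarantee.

### 3.1 A Three-Bit Problem

Let $q>0$ be a small absolute constant. Let $x_1\sim\mathrm{Bernoulli}(q^3)$, and let $\sigma_2=2x_2-1$ and $\sigma_3=2x_3-1$ be uniform signs. The other features are the one-hot encoding of an irrelevant category, uniform on $d-3$ values. These four variables are independent.

If $x_1=1$, set $y=q\sigma_2/4$. Otherwise, let $y\sim\mathrm{Bernoulli}(q(1+\sigma_2\sigma_3))$. The regression function
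$$f^*=\tfrac q4\,x_1\sigma_2+q(1-x_1)(1+\sigma_2\sigma_3) \tag{3}$$
is a merged staircase. The ideal greedy tree first splits on $x_1$, and then finds no gain in the branch $x_1=0$.

### 3.2 An Exponential Gap

**Theorem 3.** *There are absolute constants $q>0$ and $n_0$ for which the following holds on the problem above.*

*(a) The conclusion of Theorem 2, with $f_0=f^*$, also holds for the depth subclasses whenever $\phi_1>0$ and $\sum_{k\ge3}\phi_k>0$. This includes the uniform PMF on $\{1,\dots,D\}$ for every $D\ge3$.*

*(b) Let $n_0\le n\le\sqrt d/10$. Use one fixed subclass $k\le\sqrt n/10$ of either family, any $\gamma\ge0$, and any learning rates $\epsilon_m\in[0,1/2]$ chosen independently of the data. With probability at least $0.9$,*
$$\|f^M-f^*\|\ge q/2\qquad\text{for all }M\ge0.$$

The proof is in Appendices D and E. With random depth, stumps reduce the effect of $x_1$ until $x_2$ becomes the root, which exposes the interaction. With fixed depth, the two effects decay together to the noise level or the threshold. If training continues, the irrelevant features absorb the residual before the interaction is found.

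Column subsampling cannot replace random depth in general. Repeat every feature in $R$ adjacent columns, and let each tree keep each column independently with probability at least $1/2$. Except with probability $Md2^{-R}$, the first $M$ trees are unchanged, so part (b) applies to them.

### 3.3 Random Depth versus Random Size

Lemma 1 does not extend to the depth subclasses. For four uniform signs, consider
$$\sigma_1+\sigma_1\sigma_2+(1+\sigma_1)\sigma_2\sigma_3+(1-\sigma_1)\sigma_3\sigma_4 ,$$
scaled to lie in $[-1,1]$. This is a merged staircase. Its ideal greedy tree splits on bit 1, then on bit 2 in both branches, and then on bit 3 where $\sigma_1=1$.

Truncation at depth $k$ fits exactly the first $\min(k,3)$ terms. Rescaling these terms by positive factors leaves the tree unchanged. Hence no sequence of depths learns the last term in the ideal process. Random size succeeds because it can stop between the two splits on bit 2.

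## 4 Conclusion

For sparse problems with independent relevant bits, boosting with random tree sizes, random learning rates and a gain threshold learns exactly the merged staircases. On one such problem, randomizing only the depth reduces the required sample size exponentially.

The benefit concerns functions with exact cancellations in some branch, since generic staircases are already accessible to a single tree [16]. Our lower bound does not cover row subsampling, leaf penalties or minimum leaf sizes. Explicit bounds in terms of $s$, constant learning rates and other losses remain open.

## Broader Impact

This work is theoretical and reports no experiments. It shows that a boosted model can fit its training data while missing a simple interaction within a large subgroup, which is relevant when such models are audited.

## A Recurrence of the Complete Process

Independence of the bits gives two facts:
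$$\langle\psi_{B,j},\psi_{B',j}\rangle=\frac{\mathbb P(B\cap B')}{\sqrt{\mathbb P(B)\mathbb P(B')}}, \tag{4}$$
$$\langle\psi_{B,i},\chi_A\rangle\neq0\ \Longrightarrow\ i\in A\text{ and }B\text{ fixes every bit of }A\setminus\{i\}. \tag{5}$$
Identity (4) includes $\chi_j$, which is the split of the whole cube on $j$.

**Lemma 4.** *Let $a_m=a_{m-1}-\epsilon_mv_m$ be Euclidean vectors, where $a_0\ne0$ and $v_m$ is determined before $\epsilon_m$ is drawn. Given the past and $v_m$,*
$$\mathbb E\|a_m\|^{-1/2}\le3\|a_{m-1}\|^{-1/2}.$$
*Consequently, $\mathbb P(\exists m:\|a_m\|\le t\,9^{-m}\|a_0\|)\le\sqrt t$. In particular, almost surely no $a_m$ vanishes.*

*Proof.* Project onto the direction of $a_{m-1}$. It suffices to bound $\int_0^1|1-zt|^{-1/2}dt$ for real $z$. This integral is at most $2$ for $z\le1$, and equals $2(1+\sqrt{z-1})/z\le3$ for $z>1$. Now apply the maximal inequality to the supermartingale $3^{-m}\|a_m\|^{-1/2}$. ∎

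A *complete process* $(e_m)$ follows (1) from any function $e_0$ of mean zero, with one change. Each greedy sequence $\Psi_m$ continues through zero coefficients until it has $2^s-1$ splits. It is then an orthonormal basis of the functions of mean zero. Assumption 2 is in force. We call bit $j$ *visible* if $\langle e_m,\psi_{B,j}\rangle\ne0$ for every box $B$ in which $j$ is free. By Lemma 4, a visible bit stays visible.

**Lemma 5.** *For every $\rho>0$ there is $c>0$, independent of the tie-breaking rule, with the following property. If $j\in A$ and $|\hat e_0(A)|\ge\rho\|e_0\|>0$, then $j$ becomes visible with probability at least $c$.*

*Proof.* Normalize $\|e_0\|=1$. The norm never increases. Call a number *large* if its absolute value is bounded below by a positive constant depending only on $\rho$, $\Phi$, $\epsilon$ and the law of $x_S$. This constant may decrease at each of finitely many steps. Call a bit *strong* if all its split coefficients are large.

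*Step 1.* Suppose the next greedy sequence contains a split on $i$ with a large coefficient. We show that, with large probability, $i$ becomes strong within a bounded number of iterations.

Consider the fitted trees that stop just before and just after this split. By (4), their coefficients on $\chi_i$ differ by a large amount. A tree with no splits has coefficient zero, so some size in $\{1,\dots,2^s-1\}$ gives a large coefficient. With large probability this size is drawn, and the uniform learning rate makes $\hat e(\{i\})$ large.

Next suppose that stumps are drawn, with learning rates at least $\epsilon/2$, until the root split is on $i$. These stumps leave $\hat e(\{i\})$ unchanged. Each has gain at least $\hat e(\{i\})^2$, so each reduces $\|e\|^2$ by a large amount. Their number is therefore bounded, and this event has large probability.

One more stump shifts each $\langle e,\psi_{B,i}\rangle$ by $-\epsilon_m\sqrt{\mathbb P(B)}\,\hat e(\{i\})$. Since $\epsilon_m$ is uniform and there are finitely many boxes, $i$ is then strong with large probability.

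We may also require that all Fourier and split coefficients that were large remain large. To do so, apply Lemma 4 with $t$ so small that the total failure probability is below half the success probability just obtained.

*Step 2.* Expand the large coefficient $\hat e(A)$ in the next greedy sequence. By (5), the sequence contains a split $\psi_{B,i}$ with a large coefficient, where $i\in A$ and $B$ fixes $A\setminus\{i\}$. There are three cases.

- If $i=j$, apply Step 1 to $j$.
- If $i\ne j$ has already been made strong, the path to $B$ contains a split on $j$ at a box in which $i$ is free. By greediness, that split has a large coefficient. Apply Step 1 to $j$.
- Otherwise, apply Step 1 to $i$ and repeat Step 2.

The last case occurs at most $|A|-1$ times. ∎

**Lemma 6.** *If $e_0$ depends on all $s\ge1$ bits, then almost surely every bit becomes visible.*

*Proof.* Write $\mathbb E_Q$ for conditional expectation given $x_Q$. For $0\le k<s$, define
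$$a_k(e)=\min_{|Q|\le k}\|e-\mathbb E_Qe\|,\qquad X^k_m=\log\frac{\|e_m\|}{a_k(e_m)},\qquad D^k_m=X^k_m-X^k_{m-1}.$$
By Lemma 4, $0\le X^k_m<\infty$. Applying that lemma to each $e_m-\mathbb E_Qe_m$ also gives
$$\mathbb E\exp(D^k_m/2)\le3\cdot2^s. \tag{6}$$

*A stationary limit.* Shift the sequence
$$\big(e_{m-1}/\|e_{m-1}\|,\ \Psi_m,\ u_m,\ \epsilon_m,\ (D_m^k)_k\big)_{m\ge1}$$
by an independent time that is uniform on $\{0,\dots,M-1\}$. We cap $u_m$ at $2^s-1$ and let $D_m^k$ range over $[-\infty,\infty]$, so the sequence lies in a compact space. Take a subsequential weak limit as $M\to\infty$, and mark its variables with bars.

The limit is stationary. It is also a complete process up to normalization, for three reasons. Greediness is a closed condition. The normalized update is continuous, because $\epsilon\le1/2$. Finally, the independence of $(u_m,\epsilon_m)$ from $\Psi_m$ and the past passes to weak limits.

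Before the limit, the mean of the first increment is $\mathbb E(X^k_M-X^k_0)/M\ge-X_0^k/M$. The positive parts are uniformly integrable by (6). Therefore
$$\mathbb E\bar D^k_1\ge0. \tag{7}$$

In the limit, the set of vanishing Fourier and split coefficients is stationary, and it is non-increasing by Lemma 4. It is thus constant in time. In particular, the nonempty set $Q$ of bits on which $\bar e_m$ depends is constant. By Lemma 5, each bit of $Q$ becomes visible with positive probability given $\bar e_0$. Since the vanishing set never changes, each bit of $Q$ is almost surely visible already at time $0$.

*The limit depends on all bits.* Suppose not. Let $k<s$ be the least integer for which $E=\{|Q|=k\}$ has positive probability.

On the invariant event $E^c$, we have $a_k(\bar e_m)>0$. There the $\bar D^k_m$ are the increments of a finite stationary sequence, so their averages tend to zero in probability. Their positive parts are integrable, so the ergodic theorem gives
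$$\mathbb E[\bar D_1^k\mathbf 1_{E^c}]=0. \tag{8}$$

On $E$, all split coefficients of $\bar e_0$ on $Q$ are nonzero, and all others vanish. Hence, for every $e$ close enough to $\bar e_0$, the first $2^k-1$ greedy splits form the full partition by $x_Q$. Let $e'=e-\epsilon_1\Pi e$ be the next state.

- If $u_1\le2^k-1$, then $e'-\mathbb E_Qe'=e-\mathbb E_Qe$.
- If $u_1\ge2^k$, then $e'-\mathbb E_Qe'=(I-\epsilon_1\Pi)(e-\mathbb E_Qe)$. Its norm is at least $(1-\epsilon_1)\|e-\mathbb E_Qe\|$.

Moreover, $Q$ attains the minimum in $a_k$ near both $\bar e_0$ and $\bar e_1$. Passing to the limit by Skorokhod's representation, we obtain on $E$
$$\bar D^k_1\le\log\|\bar e_0-\bar\epsilon_1\bar\Pi_1\bar e_0\|-\mathbf 1\{\bar u_1\ge2^k\}\log(1-\bar\epsilon_1).$$
The norm here is at most $1$, and it equals $1-\bar\epsilon_1$ when $\bar u_1\ge2^k-1$. The right side is therefore never positive. It is almost surely negative when $\bar u_1=2^k-1$, which has positive probability independently of $E$. Thus $\mathbb E[\bar D_1^k\mathbf 1_E]<0$, contradicting (7) and (8).

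*Conclusion.* We have shown that $a_{s-1}(\bar e_0)>0$ almost surely. For every $\eta>0$, the portmanteau theorem now gives $\rho>0$ such that
$$\limsup_m\mathbb P\big(a_{s-1}(e_m)>\rho\|e_m\|\big)\ge1-\eta .$$
With probability at least $1-\eta$, the event inside occurs infinitely often. Whenever it occurs, every bit belongs to some $A$ with $|\hat e_m(A)|\ge2^{-s/2}\rho\|e_m\|$. Lemma 5 and Lévy's zero–one law then show that every bit becomes visible. Let $\eta\to0$. ∎

## B Proof of Lemma 1

Let $\mathcal Z_m$ be the set of splits whose coefficient in $r_m$ vanishes. By Lemma 4, it is non-increasing, so it eventually equals a fixed set $\mathcal Z$.

Suppose that $\psi_{B',j}\in\mathcal Z_{m-1}$ and that $\Psi_m$ contains $\psi_{B,j}$ with $B\cap B'\ne\emptyset$. By (4), one of the truncations just before and just after this split gives a fitted tree with a nonzero coefficient on $\psi_{B',j}$. Then $\mathcal Z_m\ne\mathcal Z_{m-1}$ with conditional probability at least $\min_{k<2^s}\phi_k$. By the conditional Borel–Cantelli lemma, this situation occurs only finitely often.

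Take two sufficiently late times $m,m'$, and a leaf $\Lambda$ of $\Psi_m$. Every split of $\Lambda$ belongs to $\mathcal Z$. Hence $\Psi_{m'}$ can split a box containing $\Lambda$ only on a bit that $\Lambda$ fixes. It follows that $\Lambda$ lies inside a leaf of $\Psi_{m'}$. By symmetry, all late sequences have the same leaf partition $\mathcal P$.

Put $e_m=\mathbb E[r_m\mid\mathcal P]-\mathbb Er_m$. For late $m$, the functions $e_m$ and $r_m$ have the same split coefficients at every node of $\Psi_{m+1}$. Indeed, each node is a union of leaves, and
$$\langle r_m-\mathbb E[r_m\mid\mathcal P],\mathbf 1_\Lambda\chi_j\rangle=0$$
for every leaf $\Lambda$, whether $j$ is fixed or free in $\Lambda$. So $\Psi_{m+1}$ is greedy for $e_m$, and any completion of it adds only zero coefficients.

Thus, from some time $m_0$ onward, $(e_m)$ follows a complete process on the set $R$ of bits on which $e_{m_0}$ depends. Although $m_0$ is not a stopping time, Lemma 6 applies. For each deterministic $m_0$, follow $(e_m)$ for as long as the description above is valid, and continue by a fixed rule afterwards. Then take a countable union of null sets.

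Every bit of $R$ therefore becomes visible in $e_m$. Since $e_m$ is constant on leaves, $\mathcal P$ is the full partition by $x_R$. This also holds when $R$ is empty.

The set $R$ is closed. Otherwise $\hat f^*(A)\ne0$ for some $A$ with $A\setminus R=\{j\}$. Lemma 4 gives $\hat r_m(A)\ne0$, so some leaf has a nonzero split coefficient on $j$, a contradiction. By (2), $R\subseteq S_0$, and hence $R=S_0$. All split coefficients of $r_m$ within $S_0$ are then nonzero, so $r_m$ is open. ∎

## C Proof of Theorem 2

We use only two properties of $\Phi$. First, the conclusion of Lemma 1 holds. Second, with some probability $\phi>0$ an iteration is *full*, meaning that its subclass truncates no tree on $S$. Constants below do not depend on $n$, $d$, $\gamma$ or $\delta$. We exclude five events, each of probability at most $\beta/5$.

**Concentration.** Put $\nu=C_1\sqrt{\log(2d)/n}$. For $n$ at least a constant, the following hold outside the first excluded event. Every cell of $\{0,1\}^S$ has empirical frequency within a factor of two of its probability. Also, for every function $F$ of $x_S$ with $\|F\|\le3$, the residuals $y_i-F(x_i)$ satisfy:

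1. For every box $B$ and free $j\in S$, the square root of the gain is within $\nu$ of $|\langle f^*-F,\psi_{B,j}\rangle|$.
2. For every box $B$ and $j\notin S$, the gain is at most $\nu^2$.
3. For every tree on $S$, with projection $\Pi$, the fitted function is within $\nu$ of $\Pi(f^*-F)$.

Items 1 and 3 follow from Hoeffding's inequality for the finitely many cell frequencies and label sums.

For item 2, condition on the irrelevant features and on which examples lie in $B$. The gain is $n^{-1}(\sum_i a_i(y_i-F(x_i)))^2$, for fixed weights with $\sum a_i=0$ and $\sum a_i^2=1$. The pairs $(x_S,y)$ in $B$ are still i.i.d. Apply Hoeffding's inequality to $y$ and to each cell indicator, and take a union bound over $B$ and $j$.

The training loss never increases, so $\|f^m\|\le3$ whenever $f^m$ is a function of $x_S$. Our hypothesis on $n$ makes $\sqrt\gamma/\nu$ exceed any prescribed constant. By items 1 and 2, equation (2) and induction, all splits use $S_0$. This proves the last assertion of the theorem.

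**A uniform opening time.** Let $v_M(r)$ be the largest probability, over tie-breaking rules, that the ideal process started at $r$ is not open at any time up to $M$. Then
$$v_M(r)=\mathbf 1\{r\text{ is not open}\}\max_\Psi\mathbb E\,v_{M-1}(r_1),$$
where the maximum is over the finitely many greedy sequences for $r$. The decreasing limit $v$ satisfies the same equation.

Under the rule that always maximizes $\mathbb Ev(r_1)$, the probability of never opening is at least $v(f^*)$. Lemma 1 gives $v(f^*)=0$. Openness persists by Lemma 4. So there is an $M_0$ such that, under every rule, $r_{M_0}$ is open with probability at least $1-\beta/5$.

**Coupling.** Apply (1) to each of the finitely many sequences of $M_0$ trees on $S$. Consider all resulting numbers $\langle r_m,\psi\rangle$ and $\langle r_m,\psi\pm\psi'\rangle$, for splits $\psi,\psi'$ and $m\le M_0$. Choose $\tau>0$ so that, with probability $1-\beta/5$, each is either zero or at least $\tau$ in absolute value.

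Now run (1) with the trees that Algorithm 1 selects. By item 3,
$$\|f^*-f^m-r_m\|\le m\nu.$$
We may assume $2(M_0+1)\nu<\sqrt\gamma<\tau/2$. By item 1, up to time $M_0$ the sample gains respect every strict ordering of the ideal gains. They exceed $\gamma$ exactly when the ideal gain is positive. Given the data, Algorithm 1 therefore acts as a tie-breaking rule for the ideal process. If the agreement ever fails, we continue with a fixed rule.

Outside two more excluded events, $r_{M_0}$ is open and the bound by $\tau$ holds. Put $e_m=f_0-f^m$. Each box in Definition 2 then has a split whose coefficient in $e_{M_0}$ is at least $\tau/2$ in absolute value.

**Contraction.** Let $M_1=M_0+\lceil C_2\log(1/\delta)\rceil$. By Lemma 4, outside a fourth event, these coefficients stay above $c\,9^{-m}$ in absolute value. For $C$ large relative to $C_2$, this exceeds $2\sqrt\gamma$ for all $m\le M_1$.

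In a full iteration between $M_0$ and $M_1$, every leaf thus has at most one free bit of $S_0$. The coefficient of that split is at most $\sqrt\gamma+\nu$ in absolute value. With item 3, we obtain
$$\|e_m\|\le\big(1-\epsilon_m\mathbf 1\{m\text{ is full}\}\big)\|e_{m-1}\|+C_3\sqrt\gamma .$$
The product of the contraction factors has mean $(1-\phi\epsilon/2)^{M_1-M_0}$. Choose $C_2$ and then $C$ large. Markov's inequality gives $\|e_{M_1}\|\le\delta/4$ outside a fifth event.

Finally, let $\tilde f$ be the empirical label mean on each cell of $x_{S_0}$. Item 3 gives $\|\tilde f-f_0\|\le\nu$. The empirical distance from $f^m$ to $\tilde f$ never increases, because the training loss does not. Hence, for all $M\ge M_1$,
$$\|e_M\|\le2\|e_{M_1}\|+3\nu\le\delta .\qquad∎$$

## D Proof of Theorem 3(a)

Iterations of depth at least three are full. By Appendix C, it suffices to show that the ideal process opens almost surely.

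Write $p=q^3$. For $f^*$, the only box that violates Definition 2 is $B_0=\{x_1=0\}$. By Lemma 4, it suffices that the coefficient on $\psi_{B_0,2}$ becomes nonzero. Until then, we claim that the residual has the form
$$\text{constant}+\lambda\Big(\alpha q(p-x_1)+\theta\tfrac q4x_1\sigma_2+q(1-x_1)\sigma_2\sigma_3\Big),\qquad\lambda,\alpha,\theta\in(0,1].$$
For such a residual, the root coefficients on bits 1, 2 and 3 have magnitudes $\lambda\alpha q\sqrt{p(1-p)}$, $\lambda\theta qp/4$ and $0$.

If the root is bit 1, a stump multiplies $\alpha$ by $1-\epsilon_m$. A deeper tree multiplies both $\alpha$ and $\theta$ by this factor.

If the root is bit 2, both children split on bit 3, since $q$ is small. A tree of depth at least three fits the residual exactly and rescales $\lambda$. A tree of depth one or two has a nonzero coefficient on $\psi_{B_0,2}$, so it opens the residual. This proves the claim.

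If the residual never opened, all of the infinitely many stumps would be on bit 1. Then $\alpha/\theta\to0$ almost surely, and bit 2 would eventually be the root of every tree. This is a contradiction. ∎

## E Proof of Theorem 3(b)

For $k=1$, the model is additive and hence orthogonal to $(1-x_1)\sigma_2\sigma_3$, which gives the bound. Assume $k\ge2$, and condition on the learning rates. We choose $q$ sufficiently small and then $n_0$ sufficiently large. In this appendix gains are not divided by $n$, so the threshold is $\Gamma=n\gamma$. We write $|\cdot|_2$ for the Euclidean norm on the sample.

**The sample.** Let $I$ be the set of examples with $x_1=1$. Among the others, let $H$ be those with label 1 and $Z$ those with label 0. With probability at least $0.95$:

- all $n$ categories are distinct;
- $|I|\in[0.9,1.1]q^3n$ and $|H|\in[0.9,1.1]qn$;
- each value of $(\sigma_2,\sigma_3)$ occurs at least $n/5$ times in $Z$;
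- for $\sigma\in\{\sigma_2,\sigma_3\}$, we have $|\sum_I\sigma_i|\le20\sqrt{|I|}$ and $|\sum_{H\cup Z}\sigma_i|\le20\sqrt n$.

A split on a category isolates one example. We call it a *peel*. In a node with $n_v$ examples and mean residual $\bar r_v$, peeling example $i$ gains $\frac{n_v}{n_v-1}(r_i-\bar r_v)^2$.

Define a *restricted run* in which bits 2 and 3 may be used only below the branch $x_1=1$. We describe this run, show that the true run agrees with it until the residual is small, and then bound what can be learned afterwards.

**Step 1: the restricted run.** We claim that the residual equals a constant $\rho$ on $Z$, equals $\rho+w_i$ on $H$, and equals a constant plus $\theta\sigma_2$ on $I$. With $W=\max_iw_i$ and $\bar r_I$ the mean residual on $I$, we also claim that
$$W/2\le w_i\le1,\qquad|\bar r_I-\rho|\le2q,\qquad|\theta|\le q/4, \tag{9}$$
and that $|\theta|$ and each $w_i$ are non-increasing. These claims hold up to and including the first time $m_*$ at which $\min_iw_i\le100q$. Possibly $m_*=\infty$.

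The claims hold initially, with $w_i=1$. Consider a state before $m_*$. Call a node *main* if it contains $Z$, all but at most $k$ examples of $H$, and either all or none of $I$. The root is main.

By (9), the mean in a main node is $\rho+h$ with $0\le h\le2qW$. Its examples in $H$ deviate from this mean by at least $W/2-2qW$. Its other examples deviate by at most $5q<W/10$. So the best peel removes an example of $H$ with the largest remaining $w_i$, and its gain lies in $[W^2/5,2]$. Thus every node containing $Z$ is main. The node $I$, if it is split, is fitted exactly by one split on $\sigma_2$.

Let $h$ now refer to the main leaf. A peeled example is updated by
$$w_i\mapsto(1-\epsilon_m)w_i+\epsilon_mh\in[w_i/2,\,w_i],$$
and the other $w_i$ are unchanged. Since the largest values are peeled and $h\ge0$, all ratios between the $w_i$ stay at most two. The difference $\bar r_I-\rho$ is either unchanged or moves toward $h$. The coefficient $\theta$ is either unchanged or multiplied by $1-\epsilon_m$. This proves the claims.

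Put $\Gamma'=\max(\Gamma,2)$, and call a state *early* if $|I|\theta^2>2\Gamma'$. Early states form an initial segment. Let $\Delta$ be the difference between the mean residuals on $I$ and on $H\cup Z$. Initially $|\Delta|\ge2|\theta|$.

In an early state with this property, bit 1 has gain at least $2|I|\theta^2$ and is the root. The split of $I$ on bit 2 has gain at least $|I|\theta^2/2>\Gamma'$, so it is also made, in either family of subclasses. Both $\Delta$ and $\theta$ are then multiplied by $1-\epsilon_m$. Hence this description holds in every early state.

**Step 2: the true run agrees up to $m_*$.** Condition on all categories, labels and values of $x_1$, and on all features of the examples in $I$. This determines the restricted run. For each $\sigma\in\{\sigma_2,\sigma_3\}$, the signs $(\sigma_i)_{i\in H}$ are still independent and uniform.

For $\ell\ge0$ and independent uniform variables $U_i$ on $[0,1]$,
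$$\min(2^\ell w_i,1)=\mathbb P(U_i<2^\ell w_i).$$
For fixed $U$, the sets $\{i:U_i<2^\ell w_i\}$ decrease in time. The sums of $\sigma_i$ over these sets are therefore partial sums of one simple random walk. Doob's and Jensen's inequalities give
$$\mathbb E\sup_{m<m_*}\Big(\sum_H\sigma_i\min(2^\ell w_i,1)\Big)^2\le4|H|.$$
Summing over the ranges $2^{-\ell-1}<W\le2^{-\ell}$ yields
$$\mathbb E\sup_{m<m_*}\Big(\sum_H\sigma_iw_i/W\Big)^2\le16|H|\log_2(2/q).$$
For small $q$, with probability at least $0.95$, we thus have $|\sum_H\sigma_iw_i|\le0.05\,W\sqrt n$ for both choices of $\sigma$ and all $m<m_*$.

Consider a split on $\sigma$ at a main node $v$. Each child has at least $0.4n$ examples. The gain is therefore at most $\frac5{4n}\Sigma^2$, where $\Sigma=\sum_v\sigma_i(r_i-\rho-h)$. There are three contributions to $|\Sigma|$:

- The set $H$ contributes at most $0.05W\sqrt n+kW\le0.15W\sqrt n$.
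- The set $I$, if it is present, contributes at most $2|I||\theta|+40q\sqrt{|I|}$.
- The term $h$ contributes at most $82qW\sqrt n$.

Since $W>100q$ and $q$ is small, $|\Sigma|\le0.2W\sqrt n+2|I||\theta|\,\mathbf 1\{I\subseteq v\}$. The gain is then at most
$$0.1W^2+11q^3|I|\theta^2\,\mathbf 1\{I\subseteq v\}. \tag{10}$$

If $I$ is absent, (10) is below the best peel. In an early state, the only main node containing $I$ is the root, where (10) is below the gain of bit 1. In the remaining case, (10) is at most $0.1W^2+22q^3\Gamma'$. This is below $W^2/5$ if $\Gamma\le2$, and below $\Gamma$ if $\Gamma>2$. No forbidden split is made, so the two runs agree through iteration $m_*$.

Let $F_m(c)$ be the prediction for an unseen category when $x_1=0$ and $(\sigma_2,\sigma_3)=c$. Define the fitted interaction
$$\xi_m=\tfrac14\sum_c\sigma_2\sigma_3F_m(c).$$
We have shown that $\xi_m=0$ for $m\le m_*$.

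**Step 3: later iterations.** Suppose $m_*<\infty$. At that time $W\le200q$, so (9) gives $|r-\rho|_2\le C q^{3/2}\sqrt n$ for an absolute constant $C$. From now on, center the residual vectors $r_m$ and the trees $b_m$. This changes neither the splits nor $\xi_m$, and it gives
$$|r_{m_*}|_2\le Cq^{3/2}\sqrt n. \tag{11}$$

Let $k_m\le k$ be the depth of tree $m$. In any partition of the sample, some peel gains at least $1/n$ of the current within-leaf sum of squares. Each best-first split gains at least this much. So does each nonempty level of a depth-limited tree, because unsplit nodes have gain at most $\Gamma$. Therefore
$$|b_m|_2^2\ge\big(1-(1-1/n)^{k_m}\big)|r_{m-1}|_2^2\ge\frac{k_m}{2n}|r_{m-1}|_2^2 .$$
Since $|r_{m-1}|_2^2-|r_m|_2^2\ge\epsilon_m|b_m|_2^2$, it follows that
$$\epsilon_m\sqrt{k_m}\,|b_m|_2\le\sqrt{8n}\,\big(|r_{m-1}|_2-|r_m|_2\big). \tag{12}$$

Fix $c$. Let $b_m(c)$ be the value of the tree for an unseen category, and let $\bar b_m(c)$ be its mean over the training examples in this cell. The cell has at least $n/5$ examples, and all but $k_m$ of them receive the value $b_m(c)$. Hence $|b_m(c)|\le\sqrt{10/n}\,|b_m|_2$, and
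$$|b_m(c)-\bar b_m(c)|\le\frac5n\Big(\sqrt{k_m}\,|b_m|_2+k_m|b_m(c)|\Big)\le\frac{10}n\sqrt{k_m}\,|b_m|_2 .$$
By (12),
$$\sum_{m>m_*}\epsilon_m|b_m(c)-\bar b_m(c)|\le29\,|r_{m_*}|_2/\sqrt n.$$
The partial sums of $\epsilon_m\bar b_m(c)$ telescope to changes in the mean residual of the cell. They are at most $2\sqrt{5/n}\,|r_{m_*}|_2$ in absolute value. With (11), we conclude that for every $m$,
$$|\xi_m|\le34\,Cq^{3/2}\le q/4 .$$

The corresponding coefficient of $f^*$ in (3) is $q$. A test point has $x_1=0$ and an unseen category with probability at least $0.9$. Thus, for all $m$,
$$\|f^m-f^*\|^2\ge0.9\,(q-\xi_m)^2\ge q^2/4 .\qquad∎$$
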